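\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Def}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\title{Tight Adaptivity Bounds for Node-Weighted Influence Maximization on Graphs of Bounded Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the value of full-adoption feedback for influence maximization in the independent cascade model, on node-weighted acyclic graphs of depth $d$ (no path has more than $d$ edges). Chen and Peng showed that the adaptivity gap at depth one is $\frac{e}{e-1}$. We prove that at depth two it is exactly $1/(1-e^{-I})\approx1.821$, where $I=\int_0^1\frac{1-e^{-s}}{s}\,ds$. We then determine how many extra seeds make up for the lack of feedback. To reach a $1-\eps$ fraction of the adaptive optimum at any fixed depth $d$, a non-adaptive solution needs, in the worst case, $\Theta_d(\eps^{-1}\log^{d-1}(1/\eps))$ times the budget. For singly connected graphs of unrestricted depth the factor is $\Theta(\eps^{-2})$. The greedy algorithm attains both rates. Without node weights, the upper bounds are unchanged and our examples need one more layer.
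\end{abstract}

\section{Introduction}

Influence maximization, formulated by Kempe et al.~\cite{KKT}, asks for $k$ seeds in a network whose random cascade is as large as possible in expectation. In the adaptive version with \emph{full-adoption feedback}~\cite{GK}, each seed is chosen after the complete cascades of the earlier seeds have been observed. Waiting for cascades takes time, so one would like to know what is lost by committing to all seeds in advance.

There are two natural measures of this loss. The \emph{adaptivity gap} compares the best adaptive and non-adaptive spreads at the same budget. The \emph{seed overhead} is the factor by which the non-adaptive budget must grow to recover a $1-\eps$ fraction of the adaptive spread.

Chen and Peng~\cite{CP} bounded the gap on arborescences and showed that it equals $e/(e-1)$ on one-directional bipartite graphs, which are the graphs of depth one. At depth one the cascades of different seeds are independent. A second layer makes them correlated, because two seeds can use the same edge. In this paper we ask how far the bipartite theorem extends as layers are added. For the independent cascade (IC) model with nonnegative node weights, we construct examples and prove matching upper bounds which show the following.
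\begin{enumerate}
\item[(i)] On graphs of depth at most two, the adaptivity gap is exactly $1/(1-e^{-I})\approx1.821$ (Sections~\ref{sec:two} and~\ref{sec:lower}).
\item[(ii)] On graphs of depth at most $d$, for each fixed $d\ge1$, the seed overhead is $\Theta_d(\eps^{-1}\log^{d-1}(1/\eps))$ (Sections~\ref{sec:depth} and~\ref{sec:lower}). Thus every layer costs exactly one logarithmic factor.
\item[(iii)] On singly connected graphs, that is, acyclic graphs with at most one path from any node to any other, the seed overhead is $\Theta(\eps^{-2})$. The lower bound already holds at depth $4\ln^2(1/\eps)$ (Sections~\ref{sec:sc} and~\ref{sec:lower}).
\end{enumerate}
The paper~\cite{CP} uses unit weights, but its bipartite proof works node by node and so allows any weights. Our examples can be converted to unit weights by adding a layer of probability-one edges. The rate in (iii) is therefore also tight for unit weights, while the tightness in (i) and (ii) is claimed only for the weighted problem.

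The examples for (ii) and (iii) share one mechanism. A cheap first wave of seeds leaves a few leaf-to-root paths of a tree untouched. An adaptive policy sees these paths and seeds their leaves, whereas a non-adaptive solution has to guess them. In a deep tree the untouched paths can be very rare and still carry a noticeable part of the spread. Our upper bounds show that, up to constant factors, no graph in the class has a worse tradeoff between these two quantities. Most lemmas are proved in the appendix.

\subsection{Related Work}

Golovin and Krause~\cite{GK} introduced the feedback model. Asadpour and Nazerzadeh~\cite{AN} proved a gap of $e/(e-1)$ for stochastic submodular maximization with independent outcomes. After~\cite{CP}, D'Angelo et al.~\cite{DPV} improved the bound for in-arborescences and proved a bound of $\lceil|V|^{1/3}\rceil$ for all graphs.

The closest recent work is by de Azevedo and Hennebelle~\cite{AH}. They bound the gap by $O(\log|V|/\log\log|V|)$ in general and by $2$ on bi-directed forests, and they give a lower bound of $(3+\sqrt5)/2$ on acyclic graphs. Their lower bound uses a reduction from the gap against independent sampling to the true adaptivity gap. Our Lemma~\ref{lem:blow} serves the same purpose. Our Lemma~\ref{lem:marg}, like their Lemma~5 for undirected graphs, bounds a policy through marginal gains at a fixed set. To our knowledge, neither the gap at depth two nor the dependence of the seed overhead on depth has been determined before.

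Against a \emph{non-adaptive} benchmark, the greedy algorithm needs only a factor $O(\log(1/\eps))$ more seeds~\cite{NWF}. Vaswani and Lakshmanan~\cite{VL} state a polylogarithmic bound against the adaptive benchmark, by appeal to the result for independent outcomes. Theorem~\ref{thm:lower} rules out any bound of that form. That adaptivity saves budget by repairing rare failures is familiar from stochastic covering~\cite{GV}, and this effect alone accounts for the case $d=1$ of our lower bound.

Two of our tools adapt known ideas. Lemma~\ref{lem:sparse} follows the use of Janson's inequality in Rossman's approximate sunflower lemma~\cite{Ros} and the DNF sparsification of Gopalan et al.~\cite{GMR}. We need unequal probabilities and a relative error, so we prove it in full. The left-to-right search in Lemma~\ref{lem:tree} comes from the study of percolation on trees~\cite{Lyons,BPP}.

\section{Preliminaries}

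An influence graph $G=(V,E,p,w)$ has edge probabilities $p_e\in(0,1]$ and node weights $w(t)\ge0$. Each edge is \emph{live} independently with its probability. A path or set of edges is live if all its edges are, and a single node counts as a live path. A node is \emph{active} if a seed reaches it by a live path. For a seed set $S$, let $\sigma_t(S)$ be the probability that $t$ is active, and put $\sigma(S)=\sum_t w(t)\sigma_t(S)$. The marginal gains are $\Delta_t(v\mid S)=\sigma_t(S\cup\{v\})-\sigma_t(S)$ and $\Delta(v\mid S)=\sum_tw(t)\Delta_t(v\mid S)$. The \emph{greedy algorithm} starts from the empty set and repeatedly adds a node of largest marginal gain.

An adaptive policy $\pi$ selects distinct seeds one at a time. After each selection it observes the state of every edge that leaves an active node. We define $\sigma_t(\pi)$ and $\sigma(\pi)$ as above, and write $x_v$ for the probability that $\pi$ selects $v$. The best spreads of a set and of a policy with at most $k$ seeds are $\OPT_N(G,k)$ and $\OPT_A(G,k)$. Randomization does not increase either value.

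\begin{Def}[Graph classes]
A graph has depth at most $d$ if it is acyclic and every directed path has at most $d$ edges. It is singly connected if it is acyclic and has at most one directed path from any node to any other. An in-arborescence is a rooted tree with all edges directed toward the root.
\end{Def}

\begin{Def}[Adaptivity gap and seed overhead]
The adaptivity gap of a class is the supremum of $\OPT_A(G,k)/\OPT_N(G,k)$ over its graphs $G$ and all $k\ge1$. For $0<\eps\le1/2$, its seed overhead is the infimum of the $\theta$ such that, for all these $G$ and $k$,
\[
\OPT_N(G,\lceil\theta k\rceil)\ge(1-\eps)\OPT_A(G,k).
\]
\end{Def}

We use the following standard facts.

\begin{prop}\label{prop:tools}
\begin{enumerate}
\item[(a)] (Pipage rounding~\cite{CCPV}.) Let $S_x$ contain each $v$ independently with probability $x_v$. If $\sum_vx_v\le k$, then $\E\,\sigma(S_x)\le\OPT_N(G,k)$.
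\item[(b)] (Harris~\cite{Harris}.) If $f$ and $g$ are nonincreasing functions of finitely many independent bits, then $\E[fg]\ge\E f\cdot\E g$.
\item[(c)] (Janson~\cite[Theorem 2.14]{JLR}.) In a finite family of nonempty edge sets, let $\mu$ be the expected number of live members. Let $\Lambda$ be the sum of $\Pr[\gamma,\gamma'\text{ both live}]$ over ordered intersecting pairs, including $\gamma=\gamma'$. Then the probability that no member is live is at most $\exp(-\mu^2/(2\Lambda))$.
\item[(d)] (Edmonds~\cite{Edm}.) Let $\rho$ be monotone and submodular with $\rho(\emptyset)=0$. For each vertex $\nu$ of $\{\nu\ge0:\nu(U)\le\rho(U)\text{ for all }U\}$ there are distinct $j_1,\dots,j_s$ such that $\nu_{j_i}=\rho(\{j_1,\dots,j_i\})-\rho(\{j_1,\dots,j_{i-1}\})$ and all other coordinates are zero.
\end{enumerate}
\end{prop}

Our upper bounds use the feedback model only through the next lemma.

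\begin{lem}\label{lem:fresh}
For every policy $\pi$ and every family $\cU$ of paths from $v$ to $t$,
\[
\Pr[\pi\text{ selects }v\text{ while }t\text{ is inactive, and a path of }\cU\text{ is live}]\le x_v\Pr[\text{a path of }\cU\text{ is live}].
\]
\end{lem}
\begin{proof}
Condition on a history at which $\pi$ selects $v$, with active set $A\not\ni t$. A live path to $t$ must avoid $A$. The edges leaving nodes outside $A$ are unobserved and keep their original joint law. So the conditional probability of a live path in $\cU$ is at most the unconditional one. These histories have total probability at most $x_v$.
\end{proof}

\section{Adaptivity Gap for Graphs of Depth Two}\label{sec:two}

Recall that $I=\int_0^1\frac{1-e^{-s}}{s}\,ds\approx0.7966$.

\begin{thm}\label{thm:two}
On graphs of depth at most two, the adaptivity gap is at most $1/(1-e^{-I})$.
\end{thm}

As in~\cite{CP}, we compare a policy with independent sampling at one node $t$ at a time. The new difficulty is that a seed may have many routes to $t$, and different seeds share these routes. We first reduce to a star centered at $t$, and then solve the problem on the star.

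Call $t$ and its in-neighbors \emph{channels}, and let $J$ be the set of channels. An in-neighbor $j$ is \emph{open} if $(j,t)$ is live, and $t$ is always open. Let $O$ be the set of open channels and $p_j=\Pr[j\in O]$. For a node $v$, let $B_v$ consist of the in-neighbors $j$ of $t$ with $(v,j)$ live, together with $v$ itself if $v\in J$. Since the depth is at most two, $v$ reaches $t$ exactly when $B_v\cap O\ne\emptyset$. The sets $B_v$ and the set $O$ are mutually independent.

For $\nu\in\mathbb R_{\ge0}^J$, put $\ell_\nu(O)=\sum_{j\in O}\nu_j/p_j$. The first lemma replaces a submodular function of $O$ by this linear one, and the second bounds the result.

\begin{lem}\label{lem:linear}
Let $f:2^J\to\mathbb R$ be monotone and submodular with $f(\emptyset)=0$. If $\nu(U)\le\E f(O\cap U)$ for all $U\subseteq J$, then $\E e^{-f(O)}\le\E e^{-\ell_\nu(O)}$.
\end{lem}

\begin{lem}\label{lem:star}
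If $\nu(U)\le\Pr[O\cap U\ne\emptyset]$ for all $U\subseteq J$, then $1-\E e^{-\ell_\nu(O)}\ge(1-e^{-I})\,\nu(J)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\pi$ be an optimal policy. The function $f(U)=\sum_vx_v\Pr[B_v\cap U\ne\emptyset]$ is monotone and submodular. If $t$ first becomes active when $\pi$ selects $v$, credit the first channel of $B_v\cap O$ in some fixed order. Let $\nu_j$ be the probability that $j$ is credited, so that $\nu(J)=\sigma_t(\pi)$.

At most one channel is credited and it is open, so $\nu(U)\le\Pr[O\cap U\ne\emptyset]$. Lemma~\ref{lem:fresh} gives
\[
\nu(U)\le\sum_vx_v\Pr[B_v\cap O\cap U\ne\emptyset]=\E f(O\cap U).
\]
Both lemmas therefore apply. The probability that $S_x$ does not reach $t$ is
\[
\E\prod_v\bigl(1-x_v\Pr[B_v\cap O\ne\emptyset\mid O]\bigr)\le\E e^{-f(O)}\le\E e^{-\ell_\nu(O)}\le1-(1-e^{-I})\sigma_t(\pi).
\]
Hence $\E\,\sigma_t(S_x)\ge(1-e^{-I})\sigma_t(\pi)$. Multiply by $w(t)$, sum over $t$, and apply Proposition~\ref{prop:tools}(a).
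\end{proof}

\section{Seed Overhead for Graphs of Bounded Depth}\label{sec:depth}

\begin{thm}\label{thm:depth}
Fix $d\ge1$. On every graph $G$ of depth at most $d$, the greedy algorithm reaches spread $(1-\eps)\OPT_A(G,k)$ with $O_d(k\eps^{-1}\log^{d-1}(1/\eps))$ seeds.
\end{thm}

Fix a seed set $S$, a node $t$ and a threshold $z\in(0,1)$. Let $\cM$ be the event that $S$ does not reach $t$. We divide the paths to $t$ according to how redundant $S$ makes them.

\begin{Def}[Exposed paths]
A path $\gamma$ ending at $t$ is exposed if $\Pr[\cM\mid\gamma\text{ live}]\le z$. We write $\cB_z$ for the event that some exposed path is live.
\end{Def}

Whether $S$ reaches some node of $\gamma$ does not depend on the edges of $\gamma$. Therefore
\begin{equation}\label{eq:path}
\Pr[\cM\mid\gamma\text{ live}]=\Pr[S\text{ reaches no node of }\gamma].
\end{equation}
What a policy gains through unexposed paths is visible in the marginal gains at $S$.

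\begin{lem}\label{lem:marg}
On every graph, every policy satisfies $\sigma_t(\pi)\le\Pr[\cB_z]+\frac1z\sum_vx_v\Delta_t(v\mid S)$.
\end{lem}

It remains to show that $\cB_z$ rarely occurs unless $S$ reaches $t$. The next lemma turns such a statement into a bound on the number of seeds.

\begin{lem}\label{lem:greedy}
Let $z_1,z_2,\ldots\in(0,1)$. Suppose that $\Pr[\cM\cap\cB_{z_i}]\le2^{-i-2}\Pr[\cB_{z_i}]$ holds in $G$ for all $S$, $t$ and $i$. Then the greedy algorithm reaches spread $(1-\eps)\OPT_A(G,k)$ with at most $3k\sum_{i=1}^{\lceil\log_2(1/\eps)\rceil}1/z_i$ seeds.
\end{lem}

Conditioning on one exposed path makes $\cM$ unlikely, but conditioning on the existence of such a path may have a much weaker effect. For short paths the loss is only polylogarithmic. Given a family $\cU$ of edge sets, write $[\cU]$ for the event that some member is live.

\begin{lem}\label{lem:sparse}
For every $j\ge0$ there is a constant $C_j$ with the following property. Let $0<z\le1/e$, let $\cU$ be a family of sets of at most $j$ edges each, and let $\mathcal E$ be an event with $\Pr[\mathcal E\mid\gamma\text{ live}]\le z$ for all $\gamma\in\cU$. Then
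\[
\Pr\bigl[\mathcal E\cap[\cU]\bigr]\le C_j\,z\ln^j(1/z)\,\Pr\bigl[[\cU]\bigr].
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Let $\cU$ be the family of exposed paths with at most $d-1$ edges. We claim that $\cM\cap\cB_z\subseteq[\cU]$. Suppose that $\cM$ holds and that an exposed path $\gamma$ with $d$ edges is live. Its first node is not in $S$, because $\cM$ holds. That node has no incoming edges, because the depth is at most $d$. So $S$ can never reach it, and by \eqref{eq:path} deleting it from $\gamma$ leaves an exposed path. This proves the claim.

Since $[\cU]\subseteq\cB_z$, Lemma~\ref{lem:sparse} gives, for $z\le1/e$,
\[
\Pr[\cM\cap\cB_z]\le C_{d-1}\,z\ln^{d-1}(1/z)\Pr[\cB_z].
\]
Take $z_i=c\,2^{-i}/i^{d-1}$ with $0<c\le1/e$. Then $\ln(1/z_i)\le i\,(d+\ln(1/c))$, so the coefficient on the right is at most $2^{-i-2}$ once $c$ is small enough in terms of $d$. Lemma~\ref{lem:greedy} gives the stated number of seeds.
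\end{proof}

Taking $\eps=1/2$ and using the subadditivity of $\sigma$, we also see that the adaptivity gap at depth $d$ is bounded in terms of $d$ alone.

\section{Seed Overhead for Singly Connected Graphs}\label{sec:sc}

\begin{thm}\label{thm:sc}
On every singly connected graph $G$, the greedy algorithm reaches spread $(1-\eps)\OPT_A(G,k)$ with $O(k\eps^{-2})$ seeds.
\end{thm}

Here the nodes that can reach $t$ form an in-arborescence. This yields a substitute for Lemma~\ref{lem:sparse} that does not depend on path lengths.

\begin{lem}\label{lem:tree}
In a singly connected graph, $\Pr[\cM\cap\cB_z]\le2\sqrt z\,\Pr[\cB_z]$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
By Lemma~\ref{lem:tree}, the hypothesis of Lemma~\ref{lem:greedy} holds with $z_i=4^{-i-3}$.
\end{proof}

\section{Lower Bounds on the Adaptivity Gap and the Seed Overhead}\label{sec:lower}

We now show that all three upper bounds are tight.

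\begin{thm}\label{thm:lower}
The following hold for singly connected graphs with node weights in $\{0,1\}$.
\begin{enumerate}
\item[(a)] At depth at most two, the adaptivity gap is at least $1/(1-e^{-I})$.
\item[(b)] At depth at most $d$, for fixed $d\ge1$, the seed overhead is $\Omega_d(\eps^{-1}\log^{d-1}(1/\eps))$ as $\eps\to0$.
\item[(c)] At depth at most $4\ln^2(1/\eps)$, the seed overhead is $\Omega(\eps^{-2})$ as $\eps\to0$.
\end{enumerate}
\end{thm}

We first describe a game on a single tree in which only the leaves can be seeded. We then combine many copies of it so that seeding the other nodes is of little use.

\paragraph{Gadgets.}
A \emph{gadget} is an in-arborescence with a number $y\in[0,1)$ and a number $\eta_v\in(0,1]$ for each leaf $v$. Initially each leaf is activated independently with probability $y$, and the cascade runs. An \emph{attempt} on a leaf $v$ then activates it with probability $\eta_v$, independently of everything else, and the cascade continues. A \emph{strategy} makes a bounded number of attempts, one at a time, and always sees which nodes are active. It may be randomized.

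\begin{lem}\label{lem:blow}
Consider a gadget of depth $D$. Suppose that some strategy makes $\kappa>0$ attempts in expectation and leaves the root active with probability at least $a>0$. Suppose also that every fixed list of $j$ attempts leaves the root active with probability at most $u(j)$, where $u$ is concave and nondecreasing on $[0,\infty)$. Then for all $\theta,\delta>0$ there are a singly connected graph $G$ of depth $D+1$, with weights in $\{0,1\}$, and a budget $k$ such that
\[
\frac{\OPT_N(G,\lceil\theta k\rceil)}{\OPT_A(G,k)}\le\frac{u(\theta\kappa)}a+\delta.
\]
\end{lem}

\paragraph{The stationary tree.}
For integers $n\ge2$, $D\ge0$ and a real $r\in(0,1)$, take the complete $n$-ary in-arborescence of depth $D$. Give every edge probability $p$, let every $\eta_v=1$, and set
\[
y=1-r^n,\qquad p=\frac{1-r}{1-r^n}.
\]
A child that is active with probability $y$ activates its parent with probability $py=1-r$. By induction, every node is active with probability $y$ after the initial cascade. Call a leaf \emph{clear} if at that time no node on its path to the root is active. Define
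\begin{equation}\label{eq:par}
z=r^{\,n+(n-1)D},\qquad
\lambda=npr^{n-1}=\frac{nr^{n-1}}{1+r+\dots+r^{n-1}}<1,\qquad
g=(1-\lambda)\,z\,(np)^D.
\end{equation}
A given leaf is clear with probability $z$. An attempt fixed in advance is therefore worth only a $z$ fraction of an attempt aimed at a clear leaf. The parameter $g$ measures how much can be collected from the clear leaves.

\begin{lem}\label{lem:gadget}
The stationary tree satisfies the hypotheses of Lemma~\ref{lem:blow} with $\kappa=g/p^D$, $a=y+g/2$ and $u(j)=y+jzp^D$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Use a star with leaves $1,\dots,n$, edge probability $p\in(0,1)$ and $y=0$. Put $q_i=(1-p)^{i-1}$ and $\eta_i=1-\exp(-\eta e^{q_i})$ for a small $\eta>0$. The unequal success probabilities are chosen so that a fixed list gains nothing by distributing its attempts differently from the strategy.

The strategy goes through the leaves in order and attempts each until it is active. It stops when the root is active, the leaves run out, or $N$ attempts have been made. It arrives at leaf $i$ with probability at most $q_i$, so $\kappa\le\sum_iq_i/\eta_i$. Its success probability tends to $1-(1-p)^n$ as $N\to\infty$.

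A fixed list with $j_i$ attempts on leaf $i$ activates that leaf with probability
\[
b_i=1-\exp(-\eta e^{q_i}j_i)\le1-e^{-q_i}+\eta j_i-q_ie^{-q_i},
\]
by the tangent to $1-e^{-s}$ at $s=q_i$. Since $1-pb_i\ge(1-p)^{b_i}$, we may take
\[
u(j)=1-(1-p)^{Q+\eta j-\sum_iq_ie^{-q_i}},\qquad Q=\sum_i(1-e^{-q_i}).
\]
As $\eta\to0$ we have $\eta\sum_iq_i/\eta_i\to\sum_iq_ie^{-q_i}$. Thus $u(\kappa)\le1-(1-p)^Q+o(1)$, uniformly in $N$. Because $(1-e^{-s})/s$ is decreasing,
\[
pQ=\sum_i(q_i-q_{i+1})\frac{1-e^{-q_i}}{q_i}\le I.
\]
Lemma~\ref{lem:blow} with $\theta=1$ now shows that the gap is at least $\bigl(1-(1-p)^n\bigr)/\bigl(1-(1-p)^{I/p}\bigr)$. Let $n\to\infty$ and then $p\to0$.

For (b) and (c), apply Lemmas~\ref{lem:blow} and~\ref{lem:gadget} with $\theta=1/(4z)$. Then $u(\theta\kappa)/a=(y+g/4)/(y+g/2)$, and so
\begin{equation}\label{eq:master}
\text{the seed overhead at depth }D+1\text{ is at least }\frac1{4z}\quad\text{whenever}\quad\eps<\frac{g}{4y+2g}.
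\end{equation}

(b) Take $D=d-1$ and $r=1/2$. Then $z=2^{-dn+d-1}$, $p\ge1/2$ and $\lambda=n/(2^n-1)\le2/3$. Since $y,g\le1$,
\[
\frac g{4y+2g}\ge\frac{z\,(n/2)^{d-1}}{18}>\eps_n:=\frac{z\,(n/2)^{d-1}}{19}.
\]
The numbers $\eps_n$ tend to zero and satisfy $\eps_{n+1}\ge2^{-d}\eps_n$. Given a small $\eps$, choose the largest $n$ with $\eps_n\ge\eps$. Then $\eps>\eps_{n+1}$, which gives both $\eps_n\le2^d\eps$ and $n=\Omega_d(\log(1/\eps))$. By \eqref{eq:master} the overhead is at least
\[
\frac{(n/2)^{d-1}}{76\,\eps_n}=\Omega_d\bigl(\eps^{-1}\log^{d-1}(1/\eps)\bigr).
\]

(c) Take $n=2$, $r=1-1/h$ and $D=h^2-2$ for an integer $h\ge2$. Then $\lambda=2r/(1+r)$ and $z=r^{h^2}\in[e^{-h-1},e^{-h}]$. From \eqref{eq:par},
\[
\frac gy=\frac{r^2\lambda^D}{(1+r)^2}=\frac{\lambda^{h^2}}4,
\qquad
\lambda^2=r\Bigl(1-\Bigl(\frac{1-r}{1+r}\Bigr)^2\Bigr)\ge r(1-h^{-2}).
\]
Bernoulli's inequality gives $\lambda^{h^2}\ge\sqrt z/2$. As $g\le y/4$, we obtain $g/(4y+2g)\ge\sqrt z/36$. Given a small $\eps$, let $h=\lfloor2\ln(1/(37\eps))\rfloor-1$. Then $\sqrt z\ge37\eps$, so \eqref{eq:master} applies. The overhead is at least $e^h/4=\Omega(\eps^{-2})$, and the depth is $h^2-1\le4\ln^2(1/\eps)$.
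\end{proof}

\paragraph{Discussion on Unit Weights.}
In any of these examples, attach $W$ new sinks to each node of weight one by probability-one edges, and then give all nodes weight one. The new graph $G'$ is singly connected and its depth is larger by one. It satisfies $\OPT_A(G',k)\ge W\,\OPT_A(G,k)$ and $\OPT_N(G',K)\le W\,\OPT_N(G,K)+|V|+K$ for every $K$. Letting $W\to\infty$ transfers all three lower bounds.

\paragraph{Discussion on Forests.}
Our gadgets are trees, but the final graphs are not, and for overheads above $1/\eps$ this is unavoidable. If the underlying undirected graph is a forest, then for every integer $\theta\ge1$,
\[
\OPT_A(G,k)\le(1+1/\theta)\,\OPT_N(G,\theta k).
\]
The case $\theta=1$ is due to~\cite{AH}. For the general case, let $x$ come from an optimal policy, root the forest, and work upward from the leaves. Whenever the remaining subtree of a node has $x$-mass at least $1/\theta$, put that node in $S$ and discard the subtree. Then $|S|\le\theta k$, and each component $C$ of $G-S$ has $x(C)<1/\theta$. Let $s_C$ be the best spread of one seed within $C$. Every path meets $S$ or stays in one component, so Lemma~\ref{lem:fresh} gives $\OPT_A(G,k)\le\sigma(S)+\sum_Cx(C)s_C$. Finally, $\theta\sum_Cx(C)s_C$ is at most the sum of the $\theta k$ largest values $s_C$, which is at most $\OPT_N(G,\theta k)$.

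Together with Theorem~\ref{thm:depth} for $d=1$, this shows that all three families studied in~\cite{CP} have seed overhead $O(1/\eps)$. By Theorem~\ref{thm:lower}(b), that rate fails at depth two.

\section{Conclusion}

On node-weighted graphs, the bipartite bound of Chen and Peng does not survive even one additional layer. The gap becomes $1/(1-e^{-I})$, and each layer multiplies the seed overhead by a logarithmic factor. Three questions are left open here. We do not know the exact gap at depth three. For unit weights and depth $d\ge2$, our bounds on the overhead differ by a factor of order $\log(1/\eps)$. We also do not know whether an overhead of $O(\eps^{-2})$ suffices on all graphs.

\appendix
\section*{Appendix}

\section{Missing Proofs from Section~\ref{sec:two}}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Put $c_j=\E e^{-f(O\cup\{j\})}$ and number the channels so that $c_1\ge c_2\ge\cdots$. Let $O_j=O\cap\{1,\dots,j\}$, $h_j=\E f(O_j)$ and $\partial_j=f(O_{j-1}\cup\{j\})-f(O_{j-1})$. Then $f(O)=\sum_{j\in O}\partial_j$ and $p_j\E\partial_j=h_j-h_{j-1}$.

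Both $\partial_j$ and $e^{-f(O\cup\{j\})}$ are nonincreasing in $O$, and neither depends on whether $j\in O$. Harris' inequality gives
\[
\E\bigl[e^{-f(O)}f(O)\bigr]=\sum_jp_j\,\E\bigl[e^{-f(O\cup\{j\})}\partial_j\bigr]\ge\sum_jc_j(h_j-h_{j-1}).
\]
By hypothesis $h_j\ge\nu_1+\dots+\nu_j$. Since the $c_j$ are nonnegative and nonincreasing, summation by parts shows that the last sum is at least $\sum_jc_j\nu_j=\E[e^{-f(O)}\ell_\nu(O)]$. Hence $\E[e^{-f}(f-\ell_\nu)]\ge0$. Taking expectations in $e^{-\ell_\nu}\ge e^{-f}(1+f-\ell_\nu)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
The left side is concave in $\nu$ and the right side is linear, so it suffices to check the vertices of the polytope in the hypothesis. By Proposition~\ref{prop:tools}(d), after renumbering we may assume that $\nu_j=p_jq_j$ for $j\le s$ and $\nu_j=0$ otherwise, where $q_j=\prod_{i<j}(1-p_i)$. Then $q_{s+1}=1-\nu(J)$.

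Let $\Psi(q)=\exp\int_0^q\frac{1-e^{-\tau}}{\tau}\,d\tau$. Differentiating,
\[
q\Psi'(q)=(1-e^{-q})\Psi(q),\qquad q^2\Psi''(q)=e^{-q}(q-1+e^{-q})\Psi(q)\ge0.
\]
So $\Psi$ is convex, and its tangent at $q_j$ gives $\Psi(q_{j+1})\ge\Psi(q_j)\bigl(1-p_j(1-e^{-q_j})\bigr)$. Therefore
\[
\E e^{-\ell_\nu(O)}=\prod_{j\le s}\bigl(1-p_j(1-e^{-q_j})\bigr)\le\frac{\Psi(1-\nu(J))}{\Psi(1)}\le1-\nu(J)+\nu(J)e^{-I}.
\]
The last step uses convexity again, with $\Psi(0)=1$ and $\Psi(1)=e^I$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:depth}}

\begin{proof}[Proof of Lemma~\ref{lem:marg}]
Let $\cU_v$ be the family of unexposed paths from $v$ to $t$. Suppose that $\pi$ activates $t$ and $\cB_z$ fails. Then the seed $v$ that first activates $t$ has a live path in $\cU_v$. By Lemma~\ref{lem:fresh},
\[
\sigma_t(\pi)\le\Pr[\cB_z]+\sum_vx_v\Pr\bigl[[\cU_v]\bigr].
\]
List $\cU_v$ as $\gamma_1,\gamma_2,\ldots$, and let $\mathcal F_i$ be the event that $\gamma_i$ is the first live path in the list. Given that $\gamma_i$ is live, both $\mathcal F_i$ and $\cM$ are decreasing events in the remaining edges. Harris' inequality gives $\Pr[\mathcal F_i\cap\cM]\ge z\Pr[\mathcal F_i]$. On each of the disjoint events $\mathcal F_i\cap\cM$, the node $v$ reaches $t$ and $S$ does not. Summing over $i$ gives $\Delta_t(v\mid S)\ge z\Pr[[\cU_v]]$.
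\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Write $A=\OPT_A(G,k)$. Since $\Pr[\cB_{z_i}]\le\sigma_t(S)+\Pr[\cM\cap\cB_{z_i}]$, the hypothesis gives $\Pr[\cB_{z_i}]\le(1+2^{-i-1})\sigma_t(S)$. Apply Lemma~\ref{lem:marg} to an optimal policy and sum with weights $w(t)$:
\[
A\le(1+2^{-i-1})\sigma(S)+\frac k{z_i}\max_v\Delta(v\mid S).
\]
While $\sigma(S)<(1-2^{-i})A$, each greedy step thus gains at least $2^{-i-1}z_iA/k$. Raising the spread from $(1-2^{1-i})A$ to $(1-2^{-i})A$ takes at most $\lceil2k/z_i\rceil\le3k/z_i$ steps. Sum over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
We use induction on $j$, with $C_0=1$ and $C_j=2(16j)^j+2^jC_{j-1}$. The case $j=0$ is immediate. For $j\ge1$, put
\[
K=16j\ln(1/z),\qquad \rho=C_{j-1}\,z^2\bigl(2\ln(1/z)\bigr)^{j-1}.
\]
Then $2zK^j+2\rho\le C_jz\ln^j(1/z)$. We may assume $\rho\le1/2$, since otherwise this coefficient exceeds one and there is nothing to prove.

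\emph{A sparse subfamily.} Write $p(T)=\prod_{e\in T}p_e$. For $\cW\subseteq\cU$ and an edge set $T$ with $|T|\le j$, define the load
\[
L(T)=\sum_{\gamma\in\cW,\ \gamma\supseteq T}p(\gamma\setminus T).
\]
Choose $\cW$ inclusion-maximal subject to $L(T)\le K^{j-|T|}$ for all such $T$. Let $\cH$ be the family of sets $T$ with $|T|<j$ and $L(T)\ge K^{j-|T|}/2$.

Every $\gamma\in\cU\setminus\cW$ contains a member of $\cH$. Indeed, adding $\gamma$ would violate the constraint at some $T\subseteq\gamma$. This $T$ has size less than $j$, because a set of size $j$ always has load at most one. Adding $\gamma$ raises $L(T)$ by at most $1\le K^{j-|T|}/2$, so $T\in\cH$.

Fix $T$ with $s=j-|T|\ge1$. Let $\Lambda(T)$ be the sum of $p((\gamma\cup\gamma')\setminus T)$ over ordered pairs in $\cW$ with $\gamma\cap\gamma'\supsetneq T$. Grouping the pairs by $T'=\gamma\cap\gamma'$ and using $K\ge j$,
\begin{equation}\label{eq:pairs}
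\Lambda(T)\le\sum_{\gamma\in\cW,\ \gamma\supseteq T}p(\gamma\setminus T)\sum_{T\subsetneq T'\subseteq\gamma}L(T')\le L(T)\bigl((K+1)^s-K^s\bigr)\le2jK^{s-1}L(T).
\end{equation}

\emph{The subfamily allows a union bound.} Let $Z$ count the live members of $\cW$. Then $\E Z=L(\emptyset)$, and \eqref{eq:pairs} gives $\E Z^2\le L(\emptyset)^2+\Lambda(\emptyset)\le2K^jL(\emptyset)$. By Cauchy--Schwarz, $L(\emptyset)\le2K^j\Pr[Z\ge1]$. Hence
\begin{equation}\label{eq:in}
\Pr\bigl[\mathcal E\cap[\cW]\bigr]\le zL(\emptyset)\le2zK^j\Pr\bigl[[\cU]\bigr].
\end{equation}

\emph{The subfamily misses little.} Condition on a set $T\in\cH$ being live. If $T\in\cW$, then $[\cW]$ holds. Otherwise apply Janson's inequality to the sets $\gamma\setminus T$ with $T\subseteq\gamma\in\cW$. By \eqref{eq:pairs}, $[\cW]$ fails with conditional probability at most
\[
\exp\Bigl(-\frac{L(T)}{4jK^{s-1}}\Bigr)\le e^{-K/(8j)}=z^2.
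\]
The induction hypothesis, applied to $\cH$, the complement of $[\cW]$ and $z^2$, gives $\Pr[[\cH]\setminus[\cW]]\le\rho\Pr[[\cH]]$. As $\rho\le1/2$, this implies $\Pr[[\cH]]\le2\Pr[[\cW]]$. Since $[\cU]\setminus[\cW]\subseteq[\cH]\setminus[\cW]$, we get
\[
\Pr\bigl[[\cU]\setminus[\cW]\bigr]\le2\rho\Pr\bigl[[\cU]\bigr].
\]
Adding this to \eqref{eq:in} completes the induction.
\end{proof}

\section{Missing Proof from Section~\ref{sec:sc}}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
In the in-arborescence of nodes that can reach $t$, order the children of each node from left to right. Let $\gamma$ be the path from $v$ to $t$. By \eqref{eq:path} and independence, $\Pr[\cM\mid\gamma\text{ live}]=z_0z_Lz_R$. Here $z_0$ is the probability that $\gamma$ contains no seed and no seed reaches $v$. The factor $z_L$ is the probability that no seed in a subtree attached to the left of $\gamma$ reaches $\gamma$, and $z_R$ is defined in the same way for the right. If $\gamma$ is exposed, then $z_0z_L\le\sqrt z$ or $z_0z_R\le\sqrt z$.

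Let $\cU$ be the family of exposed paths with $z_0z_R\le\sqrt z$. Search depth-first from $t$, backward along live edges and from left to right, examining an edge only when its turn comes. Stop on first reaching a node $v$ whose path is in $\cU$. This happens exactly on $[\cU]$. At that moment no edge below $v$ or to the right of its path has been examined. So $\cM$ has conditional probability at most $z_0z_R$, and $\Pr[\cM\cap[\cU]]\le\sqrt z\,\Pr[\cB_z]$. A search from right to left gives the same bound for the remaining exposed paths.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:blow}]
Suppose that the gadget has $\ell$ leaves and that the strategy makes at most $N$ attempts. Take $M=m^2$ disjoint copies of the tree. All asymptotics are for $m\to\infty$. The roots have weight one and all other nodes have weight zero. Add two kinds of source nodes.
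\begin{itemize}
\item For each leaf $v$ of the gadget, an \emph{initial source} has an edge of probability $y$ to every copy of $v$. These sources are omitted if $y=0$.
\item For each $i\in\{1,\dots,N\}$ and each set $B$ of at most $m$ leaves, no two in the same copy, a source $s_{B,i}$ has an edge of probability $\eta_v$ to each $v\in B$.
\end{itemize}
Every source has at most one edge into each copy. So the graph is singly connected and has depth $D+1$. Set
\[
k=\bigl\lceil(\kappa M+M^{2/3})/m\bigr\rceil+N+\ell.
\]

\emph{Adaptive value.} Select the initial sources, and then run the strategy independently in all copies, in $N$ rounds. In round $i$, collect the next attempt of each copy that has not stopped. Split these attempts into sets $B$ of size $m$ and at most one smaller set, and select the sources $s_{B,i}$. Stop if the budget runs out.

Without the budget limit, the total number of attempts is a sum of $M$ independent bounded variables of mean $\kappa$. By Chebyshev's inequality it is at most $\kappa M+M^{2/3}$ with probability $1-o(1)$, and in that case the budget suffices. Hence $\OPT_A(G,k)\ge(a-o(1))M$.

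\emph{Non-adaptive value.} Take any set of at most $K=\lceil\theta k\rceil=O(m)$ seeds, and add the initial sources for free. At most $K$ copies contain a seed, and together they contribute at most $K$. The chosen sources $s_{B,i}$ make a fixed list of $j_c$ attempts on copy $c$, where $\sum_cj_c\le mK=(\theta\kappa+o(1))M$. Since $u$ is nonnegative, concave and nondecreasing, the spread is at most
\[
K+\sum_cu(j_c)\le K+M\,u(mK/M)=\bigl(u(\theta\kappa)+o(1)\bigr)M.
\]
Taking $m$ large proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
A leaf is clear exactly when it is not activated initially and none of the $(n-1)D$ children beside its path passes activation to the path. This event has probability $z$ and does not depend on the edges of the path. Given that the path is live, the root is initially inactive exactly when the leaf is clear. By a union bound, $j$ fixed attempts leave the root active with probability at most $y+jzp^D$.

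The strategy marks each leaf independently with probability $1-\lambda$ and attempts every marked clear leaf. Its expected number of attempts is $(1-\lambda)n^Dz=g/p^D$. Say that a leaf \emph{succeeds} if it is marked and clear and its path is live, and let $Z$ count such leaves. Then $\E Z=g$. If $Z\ge1$, the root is initially inactive and the strategy activates it. It remains to show that $\Pr[Z\ge1]\ge g/2$.

Condition on the success of a leaf $v$. For $1\le i\le D$, there are fewer than $n^i$ leaves $v'$ whose path first meets that of $v$ after $i$ edges. Consider the side subtree containing such a $v'$, together with its edge to the path of $v$. The only condition on it is that it passes no initial activation to that path, an event of probability $r$. This event is implied if the first $i$ nodes on the path of $v'$ are initially inactive, which has probability $r^{n+(n-1)(i-1)}$. So $v'$ succeeds with conditional probability
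\[
\frac{(1-\lambda)\,p^i\,r^{\,n+(n-1)(i-1)}}{r}=(1-\lambda)(pr^{n-1})^i.
\]
The conditional expected number of other successful leaves is therefore at most $(1-\lambda)\sum_{i\ge1}\lambda^i<1$. Hence $\E Z^2\le2\,\E Z$, and $\Pr[Z\ge1]\ge(\E Z)^2/\E Z^2\ge g/2$.
\end{proof}

\end{document}
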